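\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\e}{\vect{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\vartheta^{+}}
\newcommand{\tp}{\hat{\vartheta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\THB}{TH}

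\begin{document}

\title{The projection theta number with hereditary cutting planes:\\ a sharp factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silvestri showed that the projection theta number $\tp(G)$, which relaxes colourings written as projection matrices, never exceeds the Szegedy number $\tb(G)$, which relaxes colourings written as binary matrices. We determine what remains of this inequality when both programs receive the same family of homogeneous cutting planes, assuming that the family is closed under deleting nodes. The inequality fails already for triangle inequalities. For every such family, the projection bound stays below twice the binary bound. For clique inequalities, and also for a semidefinite family of polynomial size, the largest ratio on $n$ nodes is $2-\Theta((\log n)^{-2/3})$, and no such family approaches $2$ at a faster order. In the other direction, the binary bound exceeds the projection bound by at most $(n-1)^2/(4n)$. Without cuts this is attained for all odd $n$, so Silvestri's lower bound of $0.1213$ on the asymptotic gap per node improves to the exact value $1/4$.
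\end{abstract}

\section{Introduction}

\subsubsection*{Background}

A colouring with classes $S_1,\ldots,S_k$ can be stored, without reference to the names of the colours, in either of the matrices
\begin{equation*}
\matr{X}=\sum_{j}\e_{S_j}\e_{S_j}^\T ,\qquad \matr{R}=\sum_{j}\frac{1}{|S_j|}\e_{S_j}\e_{S_j}^\T .
\end{equation*}
The first has binary entries and the second has binary eigenvalues. Their basic semidefinite relaxations are the Szegedy number $\tb(G)$ \cite{Szegedy94} and the projection theta number $\tp(G)$ of Silvestri \cite{Silvestri17}.

Silvestri proved that $\tp(G)\leq\tb(G)$, that equality holds for vertex-transitive graphs, and that the difference can reach about $0.1213\,n$ on $n$ nodes. His paper ends by asking whether either model can be converted into the other, and whether binary entries always give the better relaxation.

The usual way to strengthen these programs is to add cutting planes, and the standard cuts have the same form in both models. The proof of $\tp(G)\leq\tb(G)$ does not cover this situation. It replaces $\matr{X}$ by a diagonal scaling $\matr{DXD}$, which may violate even the inequality $r_{ij}\leq r_{jj}$.

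\subsubsection*{Summary}

We describe a family of cuts by a convex cone $\mc{K}$ and require it to be \emph{hereditary}, that is, closed under setting the row and column of a node to zero. Imposing $\mc{K}$ on the two models gives bounds $\tb_{\mc{K}}(G)$ and $\tp_{\mc{K}}(G)$. We convert feasible solutions in both directions and obtain, for every graph on $n$ nodes and every hereditary cone,
\begin{equation}\label{eq:summary}
1+\frac{\tb_{\mc{K}}(G)\,\big(\tb_{\mc{K}}(G)-1\big)}{n}\;\leq\;\tp_{\mc{K}}(G)\;\leq\;\Big(2-\frac{1}{8\,(\log_2 2n)^{2/3}}\Big)\,\tb_{\mc{K}}(G).
\end{equation}

Our main result, Theorem \ref{thm:main}, is a construction showing that the upper bound is optimal up to the constant $1/8$. On these graphs, the projection model with clique inequalities is better by a factor $2-O((\log n)^{-2/3})$. This remains true if the binary model is additionally given all homogeneous valid inequalities on up to $n^{1/11}$ nodes and its columns are confined to the theta body. The lower bound in \eqref{eq:summary} is attained without cuts for every integer value of $\tb(G)$ between $1$ and $n$.

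This answers both of Silvestri's questions for relaxations by hereditary cones. We make no claim about inhomogeneous cuts or about the moment relaxations in \cite[Section 5]{Silvestri17}.

\subsubsection*{Related Work}

For the binary model, triangle inequalities were introduced by Meurdesoif \cite{Meurdesoif05} and tested in \cite{Dukanovic07}. Clique inequalities appear in \cite{Paulsen16} and \cite{Pucher24}, and exact subgraph constraints in \cite{Gaar20}. Confining each column to a convex body is the idea behind the operators of Lov\'asz and Schrijver \cite{LS91}.

The matrices $\matr{R}$ also underlie the $k$-means relaxation of Peng and Wei \cite{Peng07}. In that setting, De Rosa and Khajavirad \cite{DeRosa22} study facets that specialize to the triangle and clique inequalities used here.

An estimate shaped like the left side of \eqref{eq:summary}, with the clique number in place of $\tb_{\mc{K}}$, is proved for a different averaged theta function in \cite[Proposition 4.14]{Araiza22}. The closest earlier comparison of the two models is \cite{Silvestri17}, and we know of none that includes cutting planes.

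\subsubsection*{Organization of the paper}

Section \ref{sec:prelim} collects known facts, and Section \ref{sec:cones} introduces hereditary cones. Section \ref{sec:convert} proves \eqref{eq:summary} and settles the additive gap. Section \ref{sec:blowup} gives short examples in which the projection model wins, with ratios tending to $2$. Section \ref{sec:rate} contains the construction with the optimal rate.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\mc{G}_n$ for the simple graphs on $[n]$. The complement of $G$ is $\overline{G}$, and $N[v]$ is the closed neighbourhood of a node $v$. The characteristic vector of a set $S$ is $\e_S$, the all-ones vector is $\e$, and $\matr{J}=\e\e^\T$. The entries of a matrix $\matr{Y}$ are $y_{ij}$, and $\matr{Y}[S]$ arises from $\matr{Y}$ by setting all rows and columns outside $S$ to zero. The symbols $\geq$ and $\succeq$ denote the entrywise and the semidefinite order.

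As in the definitions of $\tb(G)$ and $\tp(G)$ in \cite{Silvestri17}, all our parameters of $G$ are lower bounds on $\chi(\overline{G})$. \emph{Colour classes are therefore cliques of $G$.}

\section{Preliminaries}\label{sec:prelim}

\subsection{The theta body}

\begin{definition}[\cite{Lovasz79,GLS88}]
The \emph{Lov\'asz number} $\vartheta(G)$ is the least $t$ for which there is a matrix $\matr{X}$ that vanishes on $E(\overline{G})$ and satisfies $\diag(\matr{X})=\e$ and
\begin{equation}\label{eq:bordered}
\begin{pmatrix} t&\e^\T\\ \e&\matr{X}\end{pmatrix}\succeq\matr{0}.
\end{equation}
The \emph{theta body} $\THB(\overline{G})$ consists of the vectors $\vect{x}$ for which there is a matrix $\matr{M}$ that vanishes on $E(\overline{G})$ and satisfies $\diag(\matr{M})=\vect{x}$ and
$\left(\begin{smallmatrix}1&\vect{x}^\T\\ \vect{x}&\matr{M}\end{smallmatrix}\right)\succeq\matr{0}$.
\end{definition}

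By the Schur complement, \eqref{eq:bordered} is equivalent to $t>0$ and $\matr{X}\succeq\matr{J}/t$. The theta body is compact and convex, contains $\vect{0}$, and satisfies $\la\vect{x},\e_Q\ra\leq1$ for each clique $Q$ of $\overline{G}$ \cite{GLS88}.

\begin{lemma}\label{lem:TH}
The set $\THB(\overline{G})$ is closed under setting coordinates to zero, and the following holds:
\begin{enumerate}[(i)]
\item If $S$ is the node set of a subgraph $F$ of $G$, then $\e_S/\vartheta(F)\in\THB(\overline{G})$. In particular, $\e_S\in\THB(\overline{G})$ if $S$ is a clique of $G$.
\item If $\vect{x}\in\THB(\overline{G})$ is supported on the neighbours of $j$ in $G$, then $\vect{x}+\e_j\in\THB(\overline{G})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, set the corresponding rows and columns of the certificate to zero. For (i), divide an optimal matrix \eqref{eq:bordered} for $F$ by $\vartheta(F)$ and pad it with zeros. For (ii), make row and column $j$ of the certificate a copy of its leading row and column.
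\end{proof}

\subsection{Triangle-free graphs}

\begin{theorem}[Alon \cite{Alon94}]\label{thm:alon}
There is a constant $C_0$ such that for every $k\geq2$ not divisible by $3$, there is a triangle-free graph $F$ on $8^k$ nodes which is regular of some degree $d>0$, has least eigenvalue at least $-C_02^{-k}d$, and satisfies $\vartheta(F)\leq C_02^{-k}|V(F)|$.
\end{theorem}

\section{Hereditary cones}\label{sec:cones}

Let $\mc{D}(G)$ be the cone of positive semidefinite, entrywise non-negative matrices that vanish on $E(\overline{G})$.

\begin{definition}
A closed convex cone $\mc{K}\subseteq\mc{D}(G)$ is a \emph{hereditary cone} for $G$ if
\begin{enumerate}[(i)]
\item $\e_S\e_S^\T\in\mc{K}$ for every clique $S$ of $G$,
\item $\matr{Y}[S]\in\mc{K}$ for every $\matr{Y}\in\mc{K}$ and every set of nodes $S$.
\end{enumerate}
Its \emph{binary bound} and its \emph{projection bound} are
\begin{align*}
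\tb_{\mc{K}}(G)&:=\min\left\{t>0 \;\middle|\; \matr{X}\in\mc{K},\ \diag(\matr{X})=\e,\ \matr{X}\succeq\matr{J}/t\right\},\\
\tp_{\mc{K}}(G)&:=\min\left\{\tr(\matr{R}) \;\middle|\; \matr{R}\in\mc{K},\ \matr{R}\e=\e\right\}.
\end{align*}
\end{definition}

The choice $\mc{K}=\mc{D}(G)$ gives $\tb(G)$ and $\tp(G)$. Smaller cones give bounds that are at least as large, and by (i) neither bound exceeds $\chi(\overline{G})$. We call a homogeneous inequality \emph{valid} if all matrices in (i) satisfy it.

\begin{example}
The following subcones of $\mc{D}(G)$ are hereditary.
\begin{itemize}
\item $\mc{Q}$ is given by the \emph{clique inequalities}
\begin{equation}\label{eq:clique}
\sum_{i\in Q}y_{ij}\leq y_{jj}\qquad\text{for all nodes $j$ and all cliques $Q$ of }\overline{G}.
\end{equation}
\item $\mc{T}$ is given by $\matr{Y}\e_j\in y_{jj}\THB(\overline{G})$ for all $j$. It is contained in $\mc{Q}$ and has a semidefinite description of polynomial size.
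\item $\mc{E}_q$ is given by all valid inequalities on at most $q$ nodes. Equivalently, for $|I|\leq q$, the matrix $\matr{Y}[I]$ is a non-negative combination of matrices $\e_S\e_S^\T$ with $S$ a clique of $G$.
\end{itemize}
The cone $\mc{E}_3$ is cut out by $y_{ij}\leq y_{jj}$ and the \emph{triangle inequalities} $y_{ij}+y_{kj}\leq y_{jj}+y_{ik}$. Indeed, under these inequalities a $3\times3$ principal submatrix becomes diagonally dominant when its least entry is subtracted from all entries, and it then decomposes as in the next proof. So $\tb_{\mc{E}_3}$ is the bound of \cite{Meurdesoif05}.
\end{example}

\begin{lemma}\label{lem:dominant}
If $\matr{Y}\in\mc{D}(G)$ and $q\,y_{ij}\leq y_{jj}$ for all $i\neq j$, then $\matr{Y}\in\mc{E}_{q+1}$.
\end{lemma}
\begin{proof}
For $|I|\leq q+1$, subtract $y_{ij}\e_{\{i,j\}}\e_{\{i,j\}}^\T$ from $\matr{Y}[I]$ for every edge $ij$ of $G$ inside $I$. A non-negative diagonal matrix remains.
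\end{proof}

\section{Converting between the two models}\label{sec:convert}

\subsection{From binary entries to projections}

Diagonal scaling multiplies $x_{ij}$ by a geometric mean $\sqrt{m_im_j}$. We use the minimum instead, because this preserves every hereditary cone. The factors are found by progressive filling, a procedure familiar from max-min fairness \cite{Bertsekas92}.

\begin{lemma}\label{lem:filling}
Let $\mc{K}$ be a hereditary cone for $G\in\mc{G}_n$, and let $\matr{X}\in\mc{K}$ have unit diagonal. Then there is $\vect{m}\in[\frac1n,1]^n$ such that $r_{ij}:=x_{ij}\min(m_i,m_j)$ defines a matrix $\matr{R}\in\mc{K}$ with $\matr{R}\e=\e$.
\end{lemma}
\begin{proof}
Start with $\vect{m}=\vect{0}$ and raise all coordinates at unit speed. Freeze $m_i$ when the row sum $\sum_jx_{ij}\min(m_i,m_j)$ reaches $1$. Since $x_{ii}=1$ and $0\leq x_{ij}\leq1$, this sum lies between $m_i$ and $nm_i$, so $m_i$ freezes in $[\frac1n,1]$. From then on no value $\min(m_i,m_j)$ changes, and hence $\matr{R}\e=\e$ at the end. Finally,
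\begin{equation*}
\matr{R}=\int_0^1\matr{X}\big[\{i\mid m_i>\tau\}\big]\,d\tau
\end{equation*}
is a non-negative combination of finitely many members of $\mc{K}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $G\in\mc{G}_n$ and every hereditary cone $\mc{K}$ for $G$,
\begin{equation*}
\tp_{\mc{K}}(G)\leq\Big(2-\frac{1}{8\Lambda^{2/3}}\Big)\tb_{\mc{K}}(G),\qquad\text{where }\Lambda=\log_2(2n).
\end{equation*}
\end{theorem}
\begin{proof}
Let $(t,\matr{X})$ be optimal for $\tb_{\mc{K}}(G)$ and take $\vect{m}$ and $\matr{R}$ from Lemma \ref{lem:filling}. Define $\delta$ by
\begin{equation*}
\tr(\matr{R})=\sum_im_i=(2-\delta)t .
\end{equation*}
We have to show $\delta\Lambda^{2/3}\geq\frac18$. Number the nodes so that $m_1\leq\dots\leq m_n$. Write \eqref{eq:bordered} as the Gram matrix of vectors $\vect{h},\vect{u}_1,\ldots,\vect{u}_n$, and consider the path
\begin{equation*}
\vect{v}_0=\vect{h},\qquad\vect{v}_i=\vect{v}_{i-1}-m_i\vect{u}_i .
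\end{equation*}

We first show that for small $\delta$, this path stays near a sphere and ends near $-\vect{h}$. Row $i$ of $\matr{R}\e=\e$ gives
\begin{equation*}
\la\vect{v}_{i-1},\vect{u}_i\ra=1-\sum_{j<i}m_jx_{ij}=m_i\sum_{j\geq i}x_{ij},
\end{equation*}
and therefore
\begin{equation*}
\|\vect{v}_{i-1}\|^2-\|\vect{v}_i\|^2=m_i^2\Big(1+2\sum_{j>i}x_{ij}\Big).
\end{equation*}
These positive numbers add up to $A:=\sum_{i,j}x_{ij}\min(m_i,m_j)^2$, so $t-A=\|\vect{v}_n\|^2\leq\|\vect{v}_i\|^2\leq t$. Since $\la\vect{h},\vect{v}_n\ra=t-\sum_im_i=(\delta-1)t$, we obtain
\begin{equation}\label{eq:identity}
\|\vect{h}+\vect{v}_n\|^2+A=2\delta t .
\end{equation}
In particular, $\delta>0$ and $A\leq2\delta t$. It also follows that
\begin{equation}\label{eq:long}
\|\vect{h}-\vect{v}_n\|^2=(4-2\delta)t-A\geq4(1-\delta)t .
\end{equation}
Moreover, \eqref{eq:identity} and $\|\vect{h}-\vect{v}_i\|\leq2\sqrt t$ show for every $i$ that
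\begin{align}
\sum_{j\leq i<k}m_jm_kx_{jk}&=\la\vect{h}-\vect{v}_i,\vect{v}_i-\vect{v}_n\ra\nonumber\\
&=t-\|\vect{v}_i\|^2-\la\vect{h}-\vect{v}_i,\vect{h}+\vect{v}_n\ra\;\leq\;2t\big(\delta+\sqrt{2\delta}\big).\label{eq:flux}
\end{align}

Now we bound $\|\vect{h}-\vect{v}_n\|^2=\sum_{j,k}m_jm_kx_{jk}$ from above. Split $[n]$ into the at most $\Lambda$ intervals $I_l=\{i\mid2^{-l}<m_i\leq2^{1-l}\}$. Inside one interval we have $m_jm_k\leq2\min(m_j,m_k)^2$, so
\begin{equation*}
\sum_l\Big\|\sum_{i\in I_l}m_i\vect{u}_i\Big\|^2\leq2A\leq4\delta t .
\end{equation*}
Merge the intervals into runs of $b=\lceil\Lambda^{2/3}\rceil$ consecutive ones, the last run possibly being shorter. By the Cauchy--Schwarz inequality, the pairs $(j,k)$ inside a common run contribute at most $4b\delta t$. Every other pair is separated by one of the at most $\Lambda^{1/3}$ boundaries between runs. As all terms are non-negative, \eqref{eq:flux} bounds their contribution by $4t\Lambda^{1/3}(\delta+\sqrt{2\delta})$. Comparing with \eqref{eq:long} yields
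\begin{equation*}
1\leq\delta\big(1+b+\Lambda^{1/3}\big)+\Lambda^{1/3}\sqrt{2\delta}\leq4\delta\Lambda^{2/3}+\sqrt{2\delta\Lambda^{2/3}},
\end{equation*}
which forces $\delta\Lambda^{2/3}\geq\frac18$.
\end{proof}

\subsection{From projections to binary entries}

For the opposite conversion, we delete nodes with a large diagonal entry at random.

\begin{theorem}\label{thm:lower}
For every $G\in\mc{G}_n$ and every hereditary cone $\mc{K}$ for $G$,
\begin{equation*}
\tb_{\mc{K}}(G)\big(\tb_{\mc{K}}(G)-1\big)\leq n\big(\tp_{\mc{K}}(G)-1\big).
\end{equation*}
\end{theorem}
\begin{proof}
Let $\matr{R}$ be optimal for $\tp_{\mc{K}}(G)$. From $\matr{R}\succeq\matr{0}$ and $\matr{R}\e=\e$ we get $n\matr{R}\succeq\matr{J}$, so $d_i:=nr_{ii}\geq1$. Define $k\geq1$ by
\begin{equation*}
k(k-1)=\sum_i(d_i-1)=n\big(\tp_{\mc{K}}(G)-1\big).
\end{equation*}
It suffices to show $\tb_{\mc{K}}(G)\leq k$. Put $s=k^2/(2k-1)$ and $p_i=\min(1,s/d_i)$, and let the random set $S$ contain each node $i$ independently with probability $p_i$. Since $p_id_i\leq s$, the matrix
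\begin{equation*}
\matr{X}:=\frac ns\,\mathbb{E}\,\matr{R}[S]+\Diag\Big(1-\frac{p_id_i}{s}\Big)
\end{equation*}
lies in $\mc{K}$. It has unit diagonal, and with $\matr{P}=\Diag(\vect{p})$,
\begin{equation*}
\matr{X}=\frac ns\matr{PRP}+\Diag\Big(1-\frac{p_i^2d_i}{s}\Big)\succeq\frac1s\vect{p}\vect{p}^\T+\Diag(\e-\vect{p}).
\end{equation*}
For $t=s+\sum_i(1-p_i)$, this gives
\begin{equation*}
\begin{pmatrix}t&\e^\T\\ \e&\matr{X}\end{pmatrix}\succeq\frac1s\begin{pmatrix}s\\ \vect{p}\end{pmatrix}\begin{pmatrix}s\\ \vect{p}\end{pmatrix}^{\!\T}+\sum_i(1-p_i)\begin{pmatrix}1\\ \e_i\end{pmatrix}\begin{pmatrix}1\\ \e_i\end{pmatrix}^{\!\T}\succeq\matr{0}.
\end{equation*}
The inequalities $d_i\geq1$ and $d_i+k^2/d_i\geq2k$ imply $1-p_i\leq(d_i-1)/(2k-1)$. Hence $t\leq\big(k^2+k(k-1)\big)/(2k-1)=k$.
\end{proof}

The extremal graphs for this bound are those tabulated for $n=9$ in \cite[Table 2]{Silvestri17}.

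\begin{corollary}\label{cor:gap}
For every $G\in\mc{G}_n$ and every hereditary cone $\mc{K}$ for $G$,
\begin{equation*}
\tb_{\mc{K}}(G)-\tp_{\mc{K}}(G)\leq\frac{(n-1)^2}{4n}.
\end{equation*}
For odd $n$, there is a graph that attains this bound for $\mc{K}=\mc{D}(G)$ and comes within $q$ of it for $\mc{K}=\mc{E}_q$, for all $q\in[n]$.
\end{corollary}
\begin{proof}
With $t=\tb_{\mc{K}}(G)$, Theorem \ref{thm:lower} bounds the gap by $(t-1)(n-t)/n\leq(n-1)^2/(4n)$.

Let $\overline{G}$ consist of $K_k$ and $n-k$ isolated nodes. Then $\tb_{\mc{K}}(G)=k$ for every hereditary cone. The matrix
\begin{equation*}
\matr{R}=\frac1n\matr{J}+\frac1n\begin{pmatrix}k\matr{I}_k-\matr{J}_k&\matr{0}\\ \matr{0}&\matr{0}\end{pmatrix}
\end{equation*}
is feasible for $\tp(G)$ and has trace $1+k(k-1)/n$. So Theorem \ref{thm:lower} is tight for $\mc{D}(G)$ and every $k\in[n]$. By Lemma \ref{lem:dominant}, the matrix $(1-\frac qn)\matr{R}+\frac qn\matr{I}$ is feasible for $\tp_{\mc{E}_q}(G)$, and its trace is at most $\tr(\matr{R})+q$. Now take $k=(n+1)/2$.
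\end{proof}

\section{Graphs that favour projection matrices}\label{sec:blowup}

\begin{definition}
A \emph{blow-up} of a graph $H$ is a graph $G$ obtained by replacing each node $v$ by a non-empty clique $C_v$, and joining $C_u$ completely to $C_v$ whenever $uv\in E(H)$.
\end{definition}

A blow-up does not change the colouring problem, and the binary model gains nothing from it.

\begin{lemma}\label{lem:blowup_binary}
If $G$ is a blow-up of $H$ and $\mc{K}$ stands for $\mc{E}_q$ or $\mc{T}\cap\mc{E}_q$, then $\tb_{\mc{K}}(G)\leq\tb_{\mc{K}}(H)$.
\end{lemma}
\begin{proof}
In a feasible matrix for $H$, repeat row and column $v$ exactly $|C_v|$ times. This preserves \eqref{eq:bordered}, the unit diagonal and membership in $\mc{D}$. The same repetition applies to the certificates for $\mc{T}$. It also applies to those for $\mc{E}_q$, since $q$ nodes of $G$ meet at most $q$ classes $C_v$.
\end{proof}

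The projection model does gain. If $C_v$ is much larger than $C_u$, then all the mass between these classes can be charged to the columns of $C_v$ at almost no extra cost. A column then pays only for its neighbours in smaller classes, which may be just half of its neighbours.

\begin{lemma}\label{lem:blowup_projection}
Let $G$ be a blow-up of $H$. Give each node $v$ of $H$ a level $\ell(v)\in\N$ and a weight $y_v>0$, put $z_v=y_v/|C_v|$, and define a vector $\vect{g}^v$ by
\begin{equation*}
g^v_u=\begin{cases}
y_u&\text{if }u\in N[v]\text{ and }\ell(u)=\ell(v),\\
(1+z_v/z_u)\,y_u&\text{if }u\in N[v]\text{ and }\ell(u)<\ell(v),\\
0&\text{otherwise.}
\end{cases}
\end{equation*}
Suppose that for every $v$ there are coefficients $\lambda_Q\geq0$, indexed by stable sets $Q$ of $H$, with $\vect{g}^v\leq\sum_Q\lambda_Q\e_Q$ and $\sum_Q\lambda_Q\leq\gamma$. Then
\begin{equation*}
\tp_{\mc{Q}}(G)\geq\frac1\gamma\sum_vy_v .
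\end{equation*}
If only sets with $|Q|\leq q$ are used, then the same bound holds for $\tp_{\mc{E}_{q+1}}(G)$.
\end{lemma}
\begin{proof}
Let $\matr{R}$ be feasible, and put $z_i=z_v$ and $\ell(i)=\ell(v)$ for $i\in C_v$. Since $\matr{R}$ is symmetric and $\matr{R}\e=\e$,
\begin{equation*}
\sum_vy_v=\sum_{i,j}z_ir_{ij}=\sum_j\Big(\sum_{i:\,\ell(i)=\ell(j)}z_ir_{ij}+\sum_{i:\,\ell(i)<\ell(j)}(z_i+z_j)r_{ij}\Big).
\end{equation*}
Fix $j\in C_v$ and let $x_u\geq0$ be the mean of $r_{ij}$ over $i\in C_u$. Then $\vect{x}$ is supported on $N[v]$, and the bracket equals $\la\vect{g}^v,\vect{x}\ra$. If $Q$ is stable in $H$, then any choice of one node from each $C_u$ with $u\in Q$ is a clique of $\overline{G}$. Averaging \eqref{eq:clique} over these choices gives $\la\e_Q,\vect{x}\ra\leq r_{jj}$. So the bracket is at most $\gamma r_{jj}$, and $\sum_vy_v\leq\gamma\tr(\matr{R})$. For $|Q|\leq q$, inequality \eqref{eq:clique} involves at most $q+1$ nodes and thus holds on $\mc{E}_{q+1}$.
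\end{proof}

\begin{corollary}\label{cor:degenerate}
Let $c,q,M\in\N$, and let $H\in\mc{G}_p$ be a triangle-free graph in which every node has at most $cq$ smaller neighbours. Suppose that its adjacency matrix satisfies $\matr{I}+\beta\matr{A}_H\succeq\matr{J}/t$ for some $\beta\in[0,1/q]$ and $t>0$. Then the blow-up $G$ with $|C_v|=M^v$ satisfies
\begin{equation*}
\tb_{\mc{E}_{q+1}}(G)\leq t\qquad\text{and}\qquad\tp_{\mc{E}_{q+1}}(G)\geq\frac{p}{1+c+c/M}.
\end{equation*}
\end{corollary}
\begin{proof}
The first bound follows from Lemmas \ref{lem:dominant} and \ref{lem:blowup_binary}. For the second, apply Lemma \ref{lem:blowup_projection} with $\ell(v)=v$ and $y_v=1$. The smaller neighbours of $v$ split into at most $c$ stable sets of size at most $q$. Give each of them the coefficient $1+1/M$, and give $\{v\}$ the coefficient $1$.
\end{proof}

\begin{example}\label{ex:triangle}
The inequality $\tp\leq\tb$ does not survive triangle inequalities. Let $H\in\mc{G}_p$ join nodes at distance $2$ or $3$. This graph is triangle-free, and it is an induced subgraph of the circulant on $\Z_{p+3}$ with the same distances. The eigenvalues of the circulant have the form
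\begin{equation*}
2\cos2\alpha+2\cos3\alpha=8x^3+4x^2-6x-2,\qquad x=\cos\alpha .
\end{equation*}
On $[-1,1]$, this polynomial is smallest at $x=(\sqrt{10}-1)/6$, where it exceeds $-3.3$. The circulant is $4$-regular, so we get $\matr{I}+0.3\matr{A}_H\succeq2.2\,\matr{J}/(p+3)$. Corollary \ref{cor:degenerate} with $c=1$, $q=2$, $p=1000$ and $M=100$ yields a graph with
\begin{equation*}
\tb_{\mc{E}_3}(G)<456\qquad\text{and}\qquad\tp_{\mc{E}_3}(G)>497 .
\end{equation*}
\end{example}

For larger $q$ we use the differences of a Sidon set, which give the classical examples in Chowla's cosine problem.

\begin{theorem}\label{thm:local}
For every $\eps>0$, there are $q\in\N$ and a graph $G$ with $\tp_{\mc{E}_{q+1}}(G)\geq(2-\eps)\,\tb_{\mc{E}_{q+1}}(G)$.
\end{theorem}
\begin{proof}
Let $b\geq3$ be odd and $L\in\N$. Consider the circulant on $\Z_{L+2^b}$ whose connection set consists of the $b(b-1)$ distinct residues $2^i-2^j$ with $0\leq i,j<b$ and $i\neq j$. Its eigenvalues are $|\sum_i\zeta^{2^i}|^2-b$ for roots of unity $\zeta$, so they lie in $[-b,b(b-1)]$. By Theorem \ref{thm:alon}, there is a triangle-free $d$-regular graph $F$ with least eigenvalue at least $-d/(b-1)$. Put $q=db$.

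The tensor product of these two graphs is triangle-free and $q(b-1)$-regular. Its eigenvalues are products of eigenvalues of the factors, and hence at least $-q$. Let $H$ be its subgraph induced on $[L]\times V(F)$, ordered lexicographically. Every node of $H$ has at most $q(b-1)/2$ smaller neighbours, and
\begin{equation*}
\matr{I}+\frac1q\matr{A}_H\succeq\frac{b}{(L+2^b)|V(F)|}\,\matr{J}.
\end{equation*}
Corollary \ref{cor:degenerate} with $c=(b-1)/2$ gives a lower bound on the ratio that tends to $2b/(b+1)$ as $L,M\to\infty$. It remains to choose $b$ large.
\end{proof}

\section{The exact rate}\label{sec:rate}

In Theorem \ref{thm:local}, the family of cuts changes with $\eps$ and the graphs are very large. We now match Theorem \ref{thm:upper} with a fixed family.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that for all sufficiently large $n$, some $G\in\mc{G}_n$ satisfies
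\begin{equation*}
\tp_{\mc{Q}}(G)\geq\Big(2-\frac{C}{(\log n)^{2/3}}\Big)\,\tb_{\mc{T}\cap\mc{E}_q}(G),\qquad\text{where }q=\lceil n^{1/11}\rceil .
\end{equation*}
In particular, for both $\mc{K}=\mc{Q}$ and $\mc{K}=\mc{T}$,
\begin{equation*}
\max\left\{\frac{\tp_{\mc{K}}(G)}{\tb_{\mc{K}}(G)}\;\middle|\;G\in\mc{G}_n\right\}=2-\Theta\big((\log n)^{-2/3}\big).
\end{equation*}
\end{theorem}

Throughout this section, $n$ is sufficiently large and
\begin{equation*}
L=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad\eps=L^{-2/3}.
\end{equation*}
The graph has $L$ levels. We first choose the weight of each level and the mass exchanged between levels, and then build a graph that realizes these numbers.

\subsection{Weights for the levels}

Each level will interact with about $1/\eps$ others. Interactions between nearby levels cause a relative loss of order $\eps$, and the two ends of the range cause a loss of order $(\eps L)^{-2}$. Our choice of $\eps$ balances the two.

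\begin{lemma}\label{lem:template}
There are $\vect{w}\in[L^{-4},\eps]^L$, a symmetric matrix $\matr{B}\in\R^{L\times L}$ with positive entries, and $t>0$ such that, with $p_{kl}:=(1+2^{k-l})w_k$ for $k\leq l$,
\begin{enumerate}[(i)]
\item $\sum_{k\leq l}p_{kl}b_{kl}=1$ for every $l\in[L]$,
\item $\matr{B}\succeq\matr{J}/t$,
\item $\sum_lw_l\geq(2-61\eps)t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in $\ell^2(\Z)$ with the shift $(\matr{S}\vect{a})_l=a_{l-1}$, and put $\rho=1-\eps$. Let $a_l=\min(l,L+1-l)$ for $l\in[L]$ and $a_l=0$ otherwise. Since $\|\vect{a}\|^2\geq L^2(L+1)/12$,
\begin{equation}\label{eq:tent}
\|\vect{a}-\matr{S}\vect{a}\|^2\leq L+1\leq12\eps^3\|\vect{a}\|^2 .
\end{equation}
Define $\vect{f}=(\matr{I}-\rho\matr{S})^{-1}\vect{a}+(\matr{I}-\tfrac\rho2\matr{S})^{-1}\vect{a}$, so that $f_l=\sum_{k\leq l}(1+2^{k-l})\rho^{l-k}a_k$. For $k,l\in[L]$ put
\begin{equation*}
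w_l=a_lf_l,\qquad b_{kl}=\frac{\rho^{|k-l|}}{f_kf_l}.
\end{equation*}
Then (i) holds by the formula for $f_l$.

For (ii), consider the vectors
\begin{equation*}
\vect{u}_l=\sqrt{1-\rho^2}\sum_{j\in\Z,\ j\leq l}\rho^{l-j}\e_j,\qquad\vect{h}=\frac{(\matr{I}-\rho\matr{S})\vect{f}}{\sqrt{1-\rho^2}} .
\end{equation*}
They satisfy $\la\vect{u}_k,\vect{u}_l\ra=\rho^{|k-l|}$ and $\la\vect{h},\vect{u}_l\ra=f_l$. So with $t=\|\vect{h}\|^2$, the Gram matrix of $\vect{h},\vect{u}_1/f_1,\ldots,\vect{u}_L/f_L$ is $\left(\begin{smallmatrix}t&\e^\T\\ \e&\matr{B}\end{smallmatrix}\right)$, which proves (ii).

For (iii), note that $(\matr{I}-\rho\matr{S})\vect{f}=\vect{a}+(\matr{I}-\tfrac\rho2\matr{S})^{-1}(\matr{I}-\rho\matr{S})\vect{a}$. The inverse has norm at most $2$, and \eqref{eq:tent} gives $\|(\matr{I}-\rho\matr{S})\vect{a}\|\leq(\eps+\sqrt{12\eps^3})\|\vect{a}\|\leq\frac92\eps\|\vect{a}\|$. Hence
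\begin{equation*}
t\leq\frac{(1+9\eps)^2}{\eps(2-\eps)}\|\vect{a}\|^2 .
\end{equation*}
Again by \eqref{eq:tent}, we have $\la\vect{a},\matr{S}^j\vect{a}\ra=\|\vect{a}\|^2-\frac12\|\vect{a}-\matr{S}^j\vect{a}\|^2\geq(1-6\eps^3j^2)\|\vect{a}\|^2$. Since $\sum_{j\geq0}j^2\rho^j\leq2\eps^{-3}$,
\begin{equation*}
\sum_lw_l=\la\vect{a},\vect{f}\ra\geq\sum_{j\geq0}\rho^j\la\vect{a},\matr{S}^j\vect{a}\ra\geq\frac{1-12\eps}{\eps}\|\vect{a}\|^2 .
\end{equation*}
Thus $\sum_lw_l/t\geq(1-12\eps)(2-\eps)(1+9\eps)^{-2}\geq2-61\eps$.

Finally, $1\leq a_l\leq L$ and $2\leq f_l\leq2L^2$ for $l\in[L]$, so the entries of $\vect{w}$ differ by a factor of at most $L^3$. Multiplying $\vect{w}$ and $t$ by a positive number and dividing $\matr{B}$ by it preserves (i)--(iii). We scale so that $\max_lw_l=\eps$, and then $\min_lw_l\geq L^{-4}$.
\end{proof}

Put $c_{kl}=\lfloor1/p_{kl}\rfloor$ for $k\leq l$. From $L^{-4}\leq p_{kl}\leq2\eps$ we get $c_{kl}-1\geq(1-4\eps)/p_{kl}$, and with Lemma \ref{lem:template}(i),
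\begin{equation}\label{eq:budget}
2\leq c_{kl}\leq L^4,\qquad b_{kl}\leq L^4,\qquad\sum_{k\leq l}\frac{b_{kl}}{c_{kl}-1}\leq\frac1{1-4\eps}.
\end{equation}

\subsection{The graph}

By Theorem \ref{thm:alon}, there is a triangle-free graph $F$ on $\nu=O(L^{18})$ nodes with $\vartheta(F)\leq\nu L^{-6}$. For $1\leq k\leq l\leq L$, we define a small graph $P_{kl}$ whose nodes carry levels.
\begin{itemize}
\item $P_{ll}$ is a clique of size $c_{ll}$ on level $l$. All its edges are called \emph{main edges}.
\item For $k<l$, the graph $P_{kl}$ consists of a clique of size $c_{kl}$ on level $k$, a copy of $F$ on level $l$, and all edges between the two. The edges between the two levels are its \emph{main edges}.
\end{itemize}
The purpose of $F$ is to make the neighbours of a node on higher levels negligible for the cone $\mc{T}$.

Let $N=2^L$, and let $P$ be the disjoint union of $N$ copies of each $P_{kl}$. We call these copies \emph{pieces} and write $\ell(a)$ for the level of a node $a$. Note that $|V(P)|\leq2^LL^{O(1)}$. Let $\Gamma=\mathbb{F}_2^{7L}$. The next lemma is the usual argument for random Cayley graphs, compare \cite{AlonRoichman94}.

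\begin{lemma}\label{lem:labels}
There is a map $\phi:V(P)\to\Gamma$ with the following properties:
\begin{enumerate}[(i)]
\item The values of $\phi$ on a non-empty set of at most six nodes never sum to zero.
\item For every non-trivial character $\psi$ of $\Gamma$ and every edge $aa'$ of every $P_{kl}$, the mean of $\psi(\phi(a)+\phi(a'))$ over the $N$ copies of this edge has absolute value at most $L^{-5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the values independently and uniformly. Then (i) fails with probability at most $|V(P)|^62^{-7L}=o(1)$. Each mean in (ii) is a mean of $N$ independent uniform signs. By Hoeffding's inequality, it violates the bound with probability at most $2\exp(-2^{L-1}L^{-10})$, and there are only $2^{7L}L^{O(1)}$ such means.
\end{proof}

Let $H$ have node set $[L]\times\Gamma$, where $(l,x)$ has level $l$. For every edge $aa'$ of $P$ and every $x\in\Gamma$, join
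\begin{equation*}
\big(\ell(a),\,x+\phi(a)\big)\quad\text{and}\quad\big(\ell(a'),\,x+\phi(a')\big),
\end{equation*}
and call $aa'$ the \emph{origin} of this edge. By Lemma \ref{lem:labels}(i), there are no loops and every edge has a unique origin. For a triangle of $H$, the three sums $\phi(a)+\phi(a')$ add up to zero, so the three origins have empty symmetric difference. Therefore
\begin{equation}\label{eq:triangles}
\text{the origins of the edges of a triangle in $H$ form a triangle in $P$.}
\end{equation}

Blow up each node on level $l$ to a clique of size $\lceil4^lL^4w_l\rceil$. This gives at most $L^52^{9L}\leq n$ nodes. Enlarge one clique on level $L$ until there are exactly $n$ nodes, and call the result $G$.

\subsection{The two bounds}

\begin{lemma}\label{lem:main_projection}
We have $\tp_{\mc{Q}}(G)\geq|\Gamma|\sum_lw_l/(1+2\eps)$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:blowup_projection} with $y_v=w_{\ell(v)}$ and $\gamma=1+2\eps$. Fix a node $v$ on level $l$. Then $z_v\leq4^{-l}L^{-4}$. A node $u$ on level $k<l$ has $z_u\geq\frac124^{-k}L^{-4}$, because $4^kL^4w_k\geq1$. Hence $z_v/z_u\leq2^{k-l}$ and $g^v_u\leq p_{kl}$. On level $l$, we have $g^v_u\leq w_l\leq\eps$.

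Let $Q_0$ be the set of neighbours $u$ of $v$ for which the origin of $uv$ lies inside a copy of $F$. These nodes are on level $l$. By \eqref{eq:triangles}, they form a stable set, since $F$ is triangle-free. We give $Q_0$ and $\{v\}$ the coefficient $\eps$ each.

Group the remaining neighbours $u$ with $\ell(u)\leq l$ according to the piece that contains the origin of $uv$. By \eqref{eq:triangles}, there are no edges between different groups. We colour each group properly as follows.
\begin{itemize}
\item Suppose the piece is a copy of $P_{kl}$ with $k<l$. The group lies on level $k$, and each origin has one end in the clique of size $c_{kl}$. Use this end as the colour. If two nodes of equal colour were adjacent, then by \eqref{eq:triangles} their edge would have its origin inside $F$, which lies on level $l\neq k$. So the colouring is proper. On this group, $g^v_u\leq p_{kl}\leq1/c_{kl}$.
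\item Suppose the piece is a copy of $P_{lk}$ with $k\geq l$. The group lies on level $l$, and each origin is an edge of the clique of size $c_{lk}$. Take a proper edge colouring of this clique with $c_{lk}$ colours, and give $u$ the colour of the origin of $uv$. This is proper by \eqref{eq:triangles}. On this group, $g^v_u=w_l\leq1/c_{lk}$.
\end{itemize}
Choose a uniformly random colour in each group. The chosen colour classes together form a stable set, which contains each remaining neighbour $u$ with probability at least $g^v_u$. Its distribution supplies the missing coefficients, and they sum to $1$.
\end{proof}

\begin{lemma}\label{lem:main_binary}
For $q=\lceil n^{1/11}\rceil$, we have $\tb_{\mc{T}\cap\mc{E}_q}(G)\leq|\Gamma|\,t/(1-5\eps)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:blowup_binary}, it suffices to find a solution for $H$. For an edge $aa'$ of $P$, let $\matr{T}_{aa'}$ be the symmetric permutation matrix of the translation by $\phi(a)+\phi(a')$ on $\Gamma$. Define a symmetric matrix $\matr{Z}$ with $L\times L$ blocks as follows. For $k\leq l$, the blocks $(k,l)$ and $(l,k)$ equal $b_{kl}$ times the mean of $\matr{T}_{aa'}$ over all main edges of all copies of $P_{kl}$. Put
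\begin{equation*}
\matr{X}=\matr{I}+(1-5\eps)\matr{Z}.
\end{equation*}
This matrix is non-negative, has unit diagonal and vanishes on $E(\overline{H})$.

\emph{The semidefinite constraint.} The characters $\psi$ of $\Gamma$ diagonalize all translations. They split $\matr{Z}$ into a direct sum of symmetric $L\times L$ matrices $\matr{Z}_\psi$. For the trivial character, $\matr{Z}_\psi=\matr{B}$. For any other character, Lemma \ref{lem:labels}(ii) and \eqref{eq:budget} bound all entries of $\matr{Z}_\psi$ by $1/L$ in absolute value, so $\matr{Z}_\psi\succeq-\matr{I}$. In the same basis, $\matr{J}$ becomes $|\Gamma|\matr{J}_L$ on the trivial summand and vanishes on the others. Lemma \ref{lem:template}(ii) thus gives
\begin{equation*}
\matr{X}\succeq\frac{1-5\eps}{|\Gamma|\,t}\,\matr{J}.
\end{equation*}

\emph{Membership in $\mc{E}_q$.} Each block of $\matr{Z}$ averages at least $N$ distinct translations. So the off-diagonal entries of $\matr{X}$ are at most $L^42^{-L}\leq1/q$, and Lemma \ref{lem:dominant} applies.

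\emph{Membership in $\mc{T}$.} Fix $v=(l,x)$. For every node $a$ of $P$ on level $l$, the map
\begin{equation*}
a'\mapsto\big(\ell(a'),\,x+\phi(a)+\phi(a')\big)
\end{equation*}
embeds the piece of $a$ into $H$ and sends $a$ to $v$. Using these embeddings and Lemma \ref{lem:TH}(i), we write $\matr{Z}\e_v$ as a non-negative combination of points of $\THB(\overline{H})$.
\begin{itemize}
\item On a level $k<l$, the column is $b_{kl}/(N\nu c_{kl})$ times the sum of the characteristic vectors of $N\nu$ cliques. The coefficients add up to $b_{kl}/c_{kl}$.
\item On level $l$, it is $b_{ll}/(Nc_{ll}(c_{ll}-1))$ times the sum of the characteristic vectors of $Nc_{ll}$ cliques, each node of the support lying in two of them. The coefficients add up to $b_{ll}/(c_{ll}-1)$.
\item On a level $k>l$, it is $b_{lk}/(N\nu c_{lk})$ times the sum of the characteristic vectors of $Nc_{lk}$ copies of $F$. After these vectors are divided by $\vartheta(F)$, the coefficients add up to $b_{lk}\vartheta(F)/\nu\leq L^{-2}$.
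\end{itemize}
By \eqref{eq:budget}, the total is at most $(1-4\eps)^{-1}+\eps\leq(1-5\eps)^{-1}$. Hence $(1-5\eps)\matr{Z}\e_v\in\THB(\overline{H})$. This vector is supported on the neighbours of $v$, so $\matr{X}\e_v\in\THB(\overline{H})$ by Lemma \ref{lem:TH}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:template}(iii), \ref{lem:main_projection} and \ref{lem:main_binary} give
\begin{equation*}
\frac{\tp_{\mc{Q}}(G)}{\tb_{\mc{T}\cap\mc{E}_q}(G)}\geq\frac{(2-61\eps)(1-5\eps)}{1+2\eps}\geq2-75\eps ,
\end{equation*}
and $\eps=O((\log n)^{-2/3})$. Since $\mc{T}\cap\mc{E}_q\subseteq\mc{T}\subseteq\mc{Q}$, the same lower bound holds for $\tp_{\mc{K}}(G)/\tb_{\mc{K}}(G)$ with $\mc{K}=\mc{Q}$ or $\mc{K}=\mc{T}$. The matching upper bound is Theorem \ref{thm:upper}.
\end{proof}

\section{Conclusion}

When both models receive the same hereditary cone of cuts, solutions can be converted in either direction, and neither model is always superior. Binary entries can win by an additive term of about $n/4$. Binary eigenvalues can win by a factor of $2-\Theta((\log n)^{-2/3})$. No hereditary cone allows more in either direction.

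We have not determined the best ratio for cuts of a fixed size. For triangle inequalities, Example \ref{ex:triangle} with $p,M\to\infty$ and Theorem \ref{thm:upper} place its supremum between $1.1$ and $2$. We also do not know whether the inequalities $r_{ij}\leq r_{jj}$ alone, which are redundant in the binary model, can lift the projection theta number above the Szegedy number.

\end{document}
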